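\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title[Incentive Efficiency in Long-Term Insurance]{Incentive Efficiency Approaches Pareto Efficiency in Long-Term Insurance with Recursive Concave Monetary Utilities}
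\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a monopoly insurance market that lasts for $T$ periods. The agent privately knows a permanent type, drawn from an arbitrary type space, which may determine both the loss distribution and the risk attitude. Losses are bounded by $\bar L$, and the insurer commits to deterministic no-sabotage contracts. Both parties evaluate contracts recursively and without discounting, through monotone and translation-invariant one-period utilities. The agent's one-period utility is concave in the contract, as under Yaari's Dual Utility or exponential expected utility. We show that every incentive-efficient menu is then approximately Pareto efficient in the classical sense, even if claims carry no information about the type. Its deadweight loss over the whole horizon is at most $3\bar LT^{2/3}$, and at most $\frac12\bar L\sqrt{T\log T}+\bar L\sqrt T$ if full insurance is first best. The constant $\frac12$ is sharp. We also identify the limit of the efficient frontier. Under Dual Utilities, if the agent is strictly more risk averse than the insurer and types have a density along a strictly ordered direction, hidden information costs the monopolist $(\bar\sigma+o(1))\sqrt{T\log T}$, where $\bar\sigma>0$ is the average standard deviation of the distorted loss. A menu of aggregate-limit policies that does not depend on the prior attains this expansion.
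\end{abstract}

\maketitle

\section{Introduction}

An insurer who cannot tell its customers apart sorts them by withholding coverage. In the monopoly markets of \citet{Stiglitz} and \citet{ChadeSchlee}, all but the highest risks keep a part of their loss that it would be efficient to transfer. \citet{Hendren} shows that the obstruction can be strong enough to prevent all trade. For this reason, menus of contracts are judged by the incentive efficiency of \citet{HolmstromMyerson}, which only requires that no incentive compatible alternative be a Pareto improvement. The gap between incentive efficiency and classical Pareto efficiency is the social cost of adverse selection.

A recent literature studies this cost under the Dual Utility of \citet{Yaari}. \citet{GMSZ} find the profit-maximizing menu when the loss distribution is hidden, and \citet{GLS} do so when the risk attitude is hidden. \citet{AG} let a single hidden type govern both, and they allow the insurer to be risk averse. They show that welfare-maximizing menus are incentive efficient, prove partial converses, and compute such menus when types are ordered and a virtual value is monotone. \citet{AGb} characterize implementability on general type spaces. These markets all last for one period, and their optimal menus typically leave some layers of the loss inefficiently uninsured.

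Insurance relationships usually last longer, and there are two known reasons why time helps. First, claims are evidence about risk. \citet{DionneLasserre} use statistical tests on the claims record to recover the full-information outcome over an infinite horizon, and \citet{CooperHayes} study experience rating over a finite one. The role of such ex post signals is analyzed in general by \citet{RiordanSappington}. Second, private information may fade as types evolve, as in \citet{GPT} and \citet{Loch}. Neither reason applies to a permanent hidden risk attitude, which leaves no trace in the claims and does not fade. Indeed, with time-separable expected utility, a permanent type, and no informative signal, it is optimal to repeat the static mechanism \citep{BaronBesanko}. One might therefore expect the deadweight loss in a repeated version of the market of \citet{AG} to grow in proportion to the horizon.

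In this paper, we show that it does not, if preferences are extended over time recursively. The market lasts for $T$ periods without discounting, each loss lies in $[0,\bar L]$, and the insurer commits to deterministic contracts that satisfy the no-sabotage condition. Each party has a monotone and translation-invariant one-period utility, which is applied period after period by backward induction. The agent's one-period utility is concave in the contract. This covers every Dual Utility, exponential expected utility, and convex risk measures. The type space and the prior are arbitrary.

Our main result, Theorem \ref{th:main}, states that \emph{every} incentive-efficient menu in such a market has a total deadweight loss of at most $3\bar LT^{2/3}$, whereas the gains from trade are proportional to $T$. The bound is of order $\sqrt{T\log T}$ if the agent has a Dual Utility. It is $\frac12\bar L\sqrt{T\log T}+\bar L\sqrt T$ if full insurance is first best, as it is in \citet{AG}. No ordering of types, regularity condition, or statistical identification is needed. Theorem \ref{th:frontier} then describes the limit of the whole efficient frontier. In the limit, hidden information only restricts how the first-best surplus can be divided, and it does so through one explicit family of inequalities.

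Under Dual Utilities, we find the exact cost of hidden information to a monopolist. Suppose that the agent is strictly more risk averse than the insurer, and that types have a density along one strictly ordered direction. Theorem \ref{th:sharp} shows that the optimal profit falls short of the full-information profit by $(\bar\sigma+o(1))\sqrt{T\log T}$, where $\bar\sigma$ is the average standard deviation of the distorted loss. The expansion is attained by a menu that uses no knowledge of the market: the agent picks an aggregate limit, pays the fraction $1-T^{-1/2}$ of it as a premium, and is reimbursed in full up to that limit. It follows that the constant $\frac12$ above cannot be lowered, even when the loss distribution is common knowledge.

Several of our ideas have precedents. Under recursive Dual Utility, the agent ranks no-sabotage contracts like a risk-neutral person with pessimistic beliefs. Aggregate limits thus resemble the allowances sold to biased consumers in \citet{Grubb}, and the averaging that makes them work is related to \citet{Armstrong}. A revenue gap with the same square-root-logarithmic form is found by \citet{FII} for a seller who has precise data about the buyer. Our proof of Theorem \ref{th:main} steers choices with a small rebate, as \citet{MadaraszPrat} do under private values. Their rebate is a share of the profit, which is not available here because profit depends on the hidden type. The contracts behind Theorem \ref{th:frontier} are close in spirit to the ambiguous mechanisms of \citet{DKM}. The estimates on iterated risk measures are related to the limit theorem of \citet{Lacker}, and their proofs adapt the exponential-moment and potential methods presented in \citet{CBL}. To our knowledge, the uniform bound on all incentive-efficient menus, the limit frontier, and the sharp constant are new.

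Section \ref{sec:market} sets up the market. Section \ref{sec:eff} contains the results for general utility functionals, and Section \ref{sec:DU} treats Dual Utilities. Section \ref{sec:concl} concludes and discusses the scope of the results. The tools that we cite are stated in Appendix \ref{app:background}, and the proofs are in Appendix \ref{app:proofs}.

\section{The Insurance Market}\label{sec:market}

Types are drawn from a probability space $(\Theta,\mathcal F,\mu)$. The agent learns the type $\theta$ before contracting, and it never changes. In each period $t=1,\dots,T$, the agent suffers a loss $l_t\in[0,\bar L]$ that both parties observe. The insurer commits to a contract at the outset, and there is no discounting. We describe a contract by the total amount $Y(l_1,\dots,l_T)$ that the agent bears, that is, the premium plus all retained losses. We require the no-sabotage condition of \citet{CarlierDana} for each loss.

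\begin{assumption}\label{ass:contracts}
Contracts belong to the set $\cY_T$ of functions $Y:[0,\bar L]^T\to\R$ that are non-decreasing and $1$-Lipschitz in each variable.
\end{assumption}

We give $\cY_T$ the uniform metric. It is convex, and it is stable under pointwise maxima and the addition of constants. The one-period retention functions form the set $\cR:=\{R\in\cY_1:R(0)=0\}$. For $R\in\cR$, let
\[
R^\oplus(l_1,\dots,l_T):=\sum_{t=1}^TR(l_t).
\]
The total loss is $S:=\id^\oplus$, where $\id(l)=l$. The contract $Y=S$ means no insurance, and $S-Y\in\cY_T$ is the insurer's net payment.

Any $Y\in\cY_T$ can be carried out as an ordinary policy. The agent pays the premium $Y(0)$ at signing and, in period $t$, retains
\[
Y(l_1,\dots,l_t,0,\dots,0)-Y(l_1,\dots,l_{t-1},0,\dots,0)\in[0,l_t].
\]
The agent is never asked for a fine or for any later payment. We allow $Y(0)<0$; see Remark \ref{re:premium}.

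\begin{definition}
A menu of contracts is a measurable map $m=(Y_\theta)_{\theta\in\Theta}$ from $\Theta$ to $\cY_T$.
\end{definition}

It is convenient to express utilities as certainty-equivalent costs.

\begin{definition}\label{def:monetary}
A functional $\rho:\cY_1\to\R$ is monetary if $\rho(0)=0$, $\rho(X+c)=\rho(X)+c$ for $c\in\R$, and $\rho(X)\le\rho(X')$ whenever $X\le X'$. The continuation values of $Y\in\cY_T$ under $\rho$ are $Y_T:=Y$ and
\[
Y_{t-1}(l_1,\dots,l_{t-1}):=\rho\big(Y_t(l_1,\dots,l_{t-1},\cdot\,)\big),\qquad t=T,\dots,1.
\]
The $T$-fold iterate of $\rho$ is $\rho^T(Y):=Y_0$.
\end{definition}

Monotonicity and translation invariance give $Y_t\in\cY_t$, so the recursion is well defined. The iterate is again monotone and translation invariant, hence $1$-Lipschitz, and $\rho^T(R^\oplus)=T\rho(R)$.

\begin{assumption}\label{ass:pref}
For each $\theta$, there are monetary functionals $\rho_\theta$ and $\psi_\theta$ such that the utilities of the type-$\theta$ agent and of the insurer who serves that agent are
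\[
U_\theta(Y)=-\rho_\theta^T(Y)\qquad\text{and}\qquad V_\theta(Y)=-\psi_\theta^T(S-Y).
\]
Each $\rho_\theta$ is convex on $\cY_1$. For each $X\in\cY_1$, the maps $\theta\mapsto\rho_\theta(X)$ and $\theta\mapsto\psi_\theta(X)$ are measurable.
\end{assumption}

Assumptions \ref{ass:contracts} and \ref{ass:pref} are in force throughout. The functional $\rho_\theta$ contains both the loss distribution $F_\theta$ and the risk attitude of the agent. The insurer's functional $\psi_\theta$ also depends on $\theta$, which is the source of adverse selection, and it need not be convex. Iteration is the standard way to make translation-invariant preferences dynamically consistent \citep{CheriditoKupper}. Recursive preferences built on Dual Utility go back to \citet{EpsteinZin}.

Every Dual Utility is affine on $\cY_1$, whatever the shape of its distortion function, so it satisfies Assumption \ref{ass:pref}; see Section \ref{sec:DU}. Another example is $\rho_\theta(X)=\gamma_\theta^{-1}\log\int e^{\gamma_\theta X}dF_\theta$ with $\gamma_\theta>0$. Its iterate represents exponential expected utility of terminal wealth when losses are independent with distribution $F_\theta$.

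\section{Efficiency over a Long Horizon}\label{sec:eff}

\subsection{Incentive Pareto Optimality}

Let $M_\theta:=\rho_\theta(\id)$ be the most that type $\theta$ would pay for one period of full insurance. For a menu $m=(Y_\theta)_{\theta\in\Theta}$, we define the agent's cost, the agent's rent, and the insurer's profit by
\[
C_m(\theta):=\rho^T_\theta(Y_\theta),\qquad u_m(\theta):=TM_\theta-C_m(\theta),\qquad \Pi(m):=\int_\Theta V_\theta(Y_\theta)\,d\mu(\theta).
\]
The following notions are those of \citet{AG}, applied to long-term contracts.

\begin{definition}
A menu $m$ is incentive compatible (IC) if $\rho_\theta^T(Y_\theta)\le\rho_\theta^T(Y_{\theta'})$ for all $\theta,\theta'\in\Theta$. It is feasible if it is IC and satisfies the participation constraints
\[
\textup{(P1)}\quad u_m(\theta)\ge0\ \text{ for all }\theta,\qquad\qquad\textup{(P2)}\quad\Pi(m)\ge0.
\]
A feasible menu $m$ is incentive efficient if there is no feasible menu $m'$ such that $C_{m'}\le C_m$ $\mu$-a.e.\ and $\Pi(m')\ge\Pi(m)$, with either $\mu(C_{m'}<C_m)>0$ or $\Pi(m')>\Pi(m)$.
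\end{definition}

Since $Y(0)\le\rho^T_\theta(Y)\le Y(0)+T\bar L$, the premia in an IC menu differ by at most $T\bar L$. Its contracts are thus uniformly bounded, and the integrals that we use are finite. Let $\Pi_T^*$ denote the supremum of $\Pi$ over feasible menus.

\begin{proposition}\label{prop:exist}
For every feasible menu $m$, there is an incentive-efficient menu $m^*$ with $C_{m^*}\le C_m$ $\mu$-a.e.\ and $\Pi(m^*)\ge\Pi(m)$. Moreover, some incentive-efficient menu attains $\Pi_T^*$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

\subsection{The Full-Information Benchmark}

The joint one-period cost of a retention $R\in\cR$, its minimum, and the per-period gains from trade are
\[
\Gamma_\theta(R):=\rho_\theta(R)+\psi_\theta(\id-R),\qquad\Gamma_\theta^*:=\min_{R\in\cR}\Gamma_\theta(R),\qquad G:=\int_\Theta(M_\theta-\Gamma_\theta^*)\,d\mu(\theta).
\]
The minimum exists because $\cR$ is compact. When the type is observable, nothing is gained by linking the periods.

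\begin{lemma}\label{le:benchmark}
For all $\theta\in\Theta$ and $Y\in\cY_T$,
\[
D_\theta(Y):=\rho_\theta^T(Y)+\psi_\theta^T(S-Y)-T\Gamma_\theta^*\ \ge\ 0 .
\]
Equality holds if $Y=p+R^\oplus$, where $p\in\R$ and $R$ minimizes $\Gamma_\theta$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:benchmark}.
\end{proof}

We call $D(m):=\int_\Theta D_\theta(Y_\theta)\,d\mu(\theta)$ the \emph{deadweight loss} of $m$. It is the extra profit that an insurer who observed the type could earn while leaving the utility of every type unchanged. Thus $D(m)=0$ is classical Pareto efficiency. By definition,
\begin{equation}\label{eq:account}
\Pi(m)+\int_\Theta u_m\,d\mu+D(m)=TG .
\end{equation}

\subsection{Incentive Efficiency and Classical Efficiency}

We distinguish three cases, each with its own bound $\Delta_T$.

\begin{enumerate}
\item[(a)] No further assumption is made. Then $\Delta_T:=2\bar L\,T^{2/3}$.
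\smallskip
\item[(b)] Full insurance is first best, that is, $\Gamma_\theta(0)=\Gamma_\theta^*$ for all $\theta$. Then $\Delta_T:=\frac12\bar L\sqrt{T\log T}$.
\smallskip
\item[(c)] Each $\rho_\theta$ is the expectation under some probability measure on $[0,\bar L]$, as it is for every Dual Utility. Then $\Delta_T:=\bar L\sqrt{T\log(4T)}+\bar L\sqrt T$.
\end{enumerate}

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{ass:contracts} and \ref{ass:pref} hold and that $T\ge2$. In each of the cases \textup{(a)}, \textup{(b)}, and \textup{(c)}, the following hold.
\begin{enumerate}
\item For every IC menu $m$, there is an IC menu $\widetilde m=(\widetilde Y_\theta)_{\theta\in\Theta}$ such that, for every $\theta\in\Theta$,
\[
0\le u_{\widetilde m}(\theta)-u_m(\theta)\le\bar L\sqrt T\qquad\text{and}\qquad D_\theta(\widetilde Y_\theta)\le\Delta_T .
\]
\item Every incentive-efficient menu $m$ satisfies $D(m)\le\Delta_T+\bar L\sqrt T$.
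\smallskip
\item The monopoly profit satisfies $TG-\Delta_T-\bar L\sqrt T\le\Pi_T^*\le TG$. A profit of at least $TG-\Delta_T-\bar L\sqrt T$ is obtained by letting the agent choose from a set of contracts that depends only on $T$, on $\bar L$, and on the case.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The deadweight loss per period therefore tends to zero uniformly over type spaces, priors, preferences, and points of the efficient frontier. In cases (a) and (c), the first-best retention may depend on the hidden type in an arbitrary way.

The construction is simplest in case (b). Let $\eps=T^{-1/2}$. Next to each contract $Y$ of the original menu, the insurer offers all the contracts
\[
\max\{Y,\;Y(0)+\kappa\}-\eps\kappa,\qquad\kappa\ge0 .
\]
The agent may thus accept a floor on the total outlay in exchange for a small rebate. Since options are only added, no type is worse off, and self-selection gives exact incentive compatibility. The key estimate, Lemma \ref{le:key}, shows that a floor lying $x$ below the certainty-equivalent cost of the contract can be raised at a marginal cost to the agent of at most $\exp(-2x^2/(T\bar L^2))$. Every type therefore raises the floor until it is within $\Delta_T$ of that cost. The insurer then collects, whatever the losses, almost as much as this type would pay for full insurance in place of the contract. This is true whichever original contract the type starts from, so we never need to know which incentive constraints bind.

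\begin{remark}\label{re:premium}
In case \textup{(b)}, the construction changes the premium from $Y(0)$ to $Y(0)+(1-\eps)\kappa$. In that case, Theorem \ref{th:main} remains true, with the same proof, if premia are required to be non-negative as in \citet{AG}.
\end{remark}

\subsection{The Limit of the Efficient Frontier}

We next ask how the surplus can be divided. Let
\[
d(\theta,\theta'):=\max_{R\in\cR}\big[\rho_\theta(R)-\rho_{\theta'}(R)\big].
\]
Let $\cW$ be the set of measurable functions $w:\Theta\to\R$ such that, for all $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:W}
w(\theta)-w(\theta')\le d(\theta,\theta'),\qquad w(\theta)\le M_\theta,\qquad\int_\Theta w\,d\mu\ge\int_\Theta\Gamma_\vartheta^*\,d\mu(\vartheta).
\end{equation}
This set is defined by one-period data alone.

\begin{theorem}\label{th:frontier}
Under the hypotheses of Theorem \ref{th:main}, let $\eta_T:=(\Delta_T+\bar L\sqrt T)/T$.
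\begin{enumerate}
\item For every feasible menu $m$, the per-period cost $C_m/T$ belongs to $\cW$.
\smallskip
\item For every $w\in\cW$, there is an incentive-efficient menu $m$ with $\int_\Theta|C_m/T-w|\,d\mu\le2\eta_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:frontier}.
\end{proof}

The per-period cost profiles of incentive-efficient menus thus converge to $\cW$ in the Hausdorff distance of $L^1(\mu)$. By Theorem \ref{th:main}, an incentive-efficient menu with profile $w$ gives the insurer a per-period profit within $\eta_T$ of $\int(w-\Gamma^*)\,d\mu$. The last two conditions in \eqref{eq:W} would also be required under full information. The first one is all that remains of incentive compatibility.

\section{The Case of Dual Utilities}\label{sec:DU}

\subsection{Dual Utility Framework}

Suppose that the losses of type $\theta$ are independent over time, with distribution function $F_\theta$. Let $g_\theta$ and $g^{In}$ be the distortion functions of the agent and of the insurer. They are non-decreasing maps from $[0,1]$ to itself that fix $0$ and $1$. Put
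\[
a_\theta(z):=1-g_\theta(F_\theta(z))\qquad\text{and}\qquad c_\theta(z):=1-g^{In}(F_\theta(z)).
\]
As in \citet[Section 4.1]{AG}, the one-period Dual Utilities correspond to
\begin{equation}\label{eq:DU}
\rho_\theta(X)=X(0)+\int_0^{\bar L}a_\theta(z)X'(z)\,dz,\qquad\psi_\theta(X)=X(0)+\int_0^{\bar L}c_\theta(z)X'(z)\,dz .
\end{equation}

A non-increasing function $a:[0,\bar L]\to[0,1]$ agrees almost everywhere with the survival function of a unique law on $[0,\bar L]$. We write $\E_a$ and $\bbP_a$ for expectation and probability when $L_1,\dots,L_T$ are independent with this law. By \eqref{eq:DU} and Fubini's theorem,
\[
\rho_\theta^T(Y)=\E_{a_\theta}[Y]\qquad\text{and}\qquad\psi_\theta^T(Y)=\E_{c_\theta}[Y],\qquad Y\in\cY_T .
\]
In particular, case (c) of Theorem \ref{th:main} applies to arbitrary distortion functions, including inverse-S-shaped ones. The mean of $L_1$ under $\bbP_{a_\theta}$ is $M_\theta$. We denote its standard deviation by $\sigma_\theta$, and we set
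\[
\bar\sigma:=\int_\Theta\sigma_\theta\,d\mu(\theta).
\]

\begin{assumption}\label{ass:DU}
The functionals $\rho_\theta$ and $\psi_\theta$ are given by \eqref{eq:DU}, with $a$ and $c$ jointly measurable in $(\theta,z)$. Moreover, $c_\theta\le a_\theta$ for all $\theta$, and $\bar\sigma>0$.
\end{assumption}

The inequality holds if $g^{In}\ge g_\theta$, that is, if the agent is weakly more risk averse than the insurer. It makes full insurance first best, with $\Gamma_\theta^*=K_\theta:=\int_0^{\bar L}c_\theta(z)\,dz$.

\subsection{Type Ordering under Dual Utility}

A lower bound on the cost of hidden information requires that something be hidden. One ordered direction in the type space is enough.

\begin{assumption}\label{ass:order}
Types have the form $\theta=(\omega,\xi)\in\Omega\times[0,1]$, and $\mu$ has a density with respect to the product of a probability measure on $\Omega$ and Lebesgue measure. In addition:
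\begin{enumerate}
\item The map $\xi\mapsto a_{(\omega,\xi)}(z)$ is non-decreasing, for all $\omega$ and $z$.
\item For $\mu$-a.e.\ $\theta$ and a.e.\ $z$ with $0<a_\theta(z)<1$, we have $\partial a_\theta(z)/\partial\xi>0$ and $c_\theta(z)<a_\theta(z)$.
\end{enumerate}
\end{assumption}

The coordinate $\xi$ may move the risk, the risk attitude, or both, and $\omega$ is unrestricted. When $\Omega$ is a point, condition (1) holds under both type orderings of \citet{AG}. Condition (2) makes the ordering of types and the comparison with the insurer strict.

\subsection{The Exact Cost of Hidden Information}

\begin{definition}
For $\eps\in(0,1)$, the aggregate-limit menu $m^\eps_T$ lets the agent choose among the contracts
\[
Y^\kappa=(1-\eps)\kappa+(S-\kappa)^+,\qquad\kappa\in[0,T\bar L].
\]
Type $\theta$ is assigned the lower $\eps$-quantile of $S$ under $\bbP_{a_\theta}$, which is an optimal choice of $\kappa$.
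\end{definition}

\begin{theorem}\label{th:sharp}
Suppose that Assumptions \ref{ass:DU} and \ref{ass:order} hold. Let $\beta\in[0,1)$, and let $T\to\infty$.
\begin{enumerate}
\item With $\eps=T^{\beta-1}$, the menu $m_T^\eps$ is feasible for large $T$, leaves every type a rent of at most $\bar LT^\beta$, and satisfies
\[
D(m_T^\eps)\le\bar\sigma\sqrt{2(1-\beta)\,T\log T}+O(\sqrt T).
\]
\item If $m_T$ are feasible menus such that $\int u_{m_T}\,d\mu=O(T^{\beta'})$ for every $\beta'>\beta$, then
\[
D(m_T)\ge(\bar\sigma-o(1))\sqrt{2(1-\beta)\,T\log T}.
\]
\item The monopoly profit satisfies
\[
\Pi_T^*=TG-(\bar\sigma+o(1))\sqrt{T\log T},
\]
and $\Pi(m_T^\eps)$ has the same expansion for $\eps=T^{-1/2}$. Any profit-maximizing menus have deadweight loss $(\bar\sigma+o(1))\sqrt{T\log T}$ and mean rent $o(\sqrt{T\log T})$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
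\end{proof}

Parts (1) and (2) give the exact asymptotic trade-off between rents of order $T^\beta$ and efficiency. The constant $\bar\sigma$ involves neither the hazard rate of types nor the insurer's distortion, although both enter the one-period virtual value. It also does not depend on how informative the claims are. In one period, the shape of the optimal policy depends on what is hidden: \citet{GMSZ} obtain deductibles in some markets and limits in others. Over a long horizon, the same aggregate-limit menu is optimal up to $o(\sqrt{T\log T})$ in every market covered by the theorem.

\subsection{Special Cases}

\subsubsection{Hidden Risk Attitudes Alone}

The bound of case (b) is already sharp when claims say nothing about the type.

\begin{corollary}\label{cor:sharp}
For every $\delta>0$, there is a Dual Utility market with a risk-neutral insurer, a loss distribution common to all types, and first-best full insurance, in which some incentive-efficient menus $m_T$ satisfy $D(m_T)\ge(\frac12-\delta)\bar L\sqrt{T\log T}$ for all large $T$.
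\end{corollary}

\begin{proof}
Let the loss be $\bar L$ with probability $\frac14$ and $0$ otherwise. Let $\theta$ be uniform on $[0,1]$, and fix $\zeta\in(0,\frac12)$. Take $g_\theta(t)=t^{k(\theta)}$, where $k(\theta)>1$ is defined by $g_\theta(\frac34)=\frac12-\zeta\theta$. On $[0,\bar L)$, we have $a_\theta=\frac12+\zeta\theta$ and $c_\theta=\frac14$. Assumptions \ref{ass:DU} and \ref{ass:order} hold, and $\bar\sigma\to\bar L/2$ as $\zeta\to0$. Now apply Theorem \ref{th:sharp}-(3) to the profit-maximizing, incentive-efficient menus of Proposition \ref{prop:exist}.
\end{proof}

The same market shows that the order $\sqrt{T\log T}$ cannot be improved in case (c).

\subsubsection{A Market with No Short-Term Trade}

Let the loss be $\bar L=1$ with probability $\theta$ and $0$ otherwise, where $\theta$ is uniform on $[0,1]$. Let the insurer be risk neutral, and let $g_\theta(t)=g(t)=(t+t^2)/2$. Then $G=\frac1{12}$.

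Consider a one-period IC menu with indemnity $x(\theta)\in[0,1]$, and write $a(\theta)=1-g(1-\theta)$. The envelope theorem gives $u'=a'x$ almost everywhere, so that
\[
\Pi=-u(0)+\int_0^1\big[a(\theta)-\theta-(1-\theta)a'(\theta)\big]x(\theta)\,d\theta=-u(0)-\frac32\int_0^1(1-\theta)^2x(\theta)\,d\theta .
\]
Feasibility forces $x=0$ almost everywhere, and the market breaks down as in \citet{Hendren}. The same is true over $T$ periods if each indemnity depends only on the current loss, since averaging such a menu over the periods gives a feasible one-period menu. With all contracts in $\cY_T$ available, Theorem \ref{th:main} shows that every incentive-efficient menu realizes a fraction $1-O(\sqrt{\log T/T})$ of the gains from trade.

\subsubsection{The Frontier with Ordered Types}

Under \eqref{eq:DU}, we have $d(\theta,\theta')=\int_0^{\bar L}(a_\theta-a_{\theta'})^+dz$. If the functions $a_\theta$ are totally ordered, as in \citet{AG}, this equals $(M_\theta-M_{\theta'})^+$. If also $c_\theta\le a_\theta$, then $\cW$ consists of the profiles $w(\theta)=f(M_\theta)$, where $f$ is non-decreasing and $1$-Lipschitz, $f(M_\theta)\le M_\theta$, and $\int f(M_\theta)\,d\mu\ge\int K_\theta\,d\mu$. In terms of per-period utilities, the limit market supplies full insurance at any such price schedule. Prices depend on the type only through the willingness to pay, although it is the loss distribution that claims reveal.

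\section{Conclusion}\label{sec:concl}

We have compared incentive efficiency with classical efficiency in a long-term insurance market with commitment, bounded losses, and recursive monetary utilities that are concave on the agent's side. Every incentive-efficient menu is asymptotically first best, whatever is hidden. Under Dual Utilities with a strictly ordered direction of types, the remaining cost to a monopolist has an exact constant, and aggregate limits attain it.

The results depend on how risk is aggregated over time. An agent with recursive monetary utility requires the same risk premium in every period, however long the horizon, and is for this reason willing to prepay a large amount of coverage. We make no claim for an agent who applies a Dual Utility once to the total loss, or who has a time-separable concave utility of consumption and cannot save. The bounds are informative only when $\Delta_T+\bar L\sqrt T$ is small compared with $TG$, which can require a long horizon. Finally, we do not know whether the exponent $\frac23$ in case (a) is sharp.

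\appendix

\section{Mathematical Background}\label{app:background}

\subsection{Compactness and Measurable Selection}

By the Arzel\`a--Ascoli theorem, closed and bounded subsets of $\cY_T$ are compact. The nonempty compact subsets of a compact metric space form a compact space under the Hausdorff metric. A function $f(\theta,x)$ is called Carath\'eodory if it is measurable in $\theta$ and continuous in $x$. If $x$ ranges over a separable metric space, such a function is jointly measurable.

\begin{theorem}\label{th:selection}
Let $A(\cdot)$ be a measurable correspondence from $\Theta$ to a separable metric space, with nonempty compact values, and let $f$ be Carath\'eodory. Then $\theta\mapsto\min_{x\in A(\theta)}f(\theta,x)$ is measurable. The correspondence of minimizers is measurable, has nonempty compact values, and admits a measurable selection.
\end{theorem}

\begin{proof}
See \citet[Theorem 18.19]{AB}.
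\end{proof}

The maps $(\theta,Y)\mapsto\rho_\theta^T(Y)$ and $(\theta,Y)\mapsto\psi^T_\theta(Y)$ are Carath\'eodory. This follows by induction from the identity
\begin{equation}\label{eq:first}
\rho^T(Y)=\rho\big(l\mapsto\rho^{T-1}(Y(l,\cdot\,))\big),
\end{equation}
because point evaluations generate the Borel sets of $\cY_1$. Hence, by Theorem \ref{th:selection}, letting each type choose a best contract from a nonempty compact set defines an IC menu.

\subsection{Concentration Inequalities}

\begin{theorem}\label{th:conc}
Let $L_1,\dots,L_T$ be independent, and let $x>0$.
\begin{enumerate}
\item \textup{(Hoeffding's lemma)} If a random variable $W$ takes values in an interval of length $b$, then $\E[e^{-\lambda W}]\le\exp(-\lambda\E[W]+\lambda^2b^2/8)$ for all $\lambda\in\R$.
\item \textup{(Bounded differences)} If changing one variable changes $f$ by at most $b$, then $W=f(L_1,\dots,L_T)$ satisfies $\bbP(W\le\E[W]-x)\le\exp(-2x^2/(Tb^2))$.
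\item \textup{(Bernstein)} If each $L_t$ lies in $[0,\bar L]$ and has mean $M$ and variance $\sigma^2$, then
\[
\bbP(S\le TM-x)\le\exp\big(-x^2/(2T\sigma^2+2\bar Lx/3)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See \citet[Chapters 2 and 6]{BLM}.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

In a feasible menu, (P1) gives $Y_\theta(0)\le T\bar L$. Since $V_\theta(Y)\le Y(0)$, (P2) implies that some premium is non-negative, so all premia are at least $-T\bar L$. Every feasible menu therefore takes values in the compact set $\{Y\in\cY_T:|Y(0)|\le T\bar L\}$. For a nonempty compact subset $A$ of this set, let
\[
C_A(\theta):=\min_{Y\in A}\rho_\theta^T(Y),\qquad\pi_A(\theta):=\max\{V_\theta(Y):Y\in A,\ \rho_\theta^T(Y)=C_A(\theta)\},
\]
and let $\Pi_A:=\int\pi_A\,d\mu$. Two applications of Theorem \ref{th:selection} give an IC menu with cost $C_A$ and profit $\Pi_A$. Conversely, if $A$ is the closure of the range of a feasible menu $m'$, then $C_A=C_{m'}$ and $\Pi_A\ge\Pi(m')$.

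For each $\theta$, the map $A\mapsto C_A(\theta)$ is continuous in the Hausdorff metric. The map $A\mapsto\pi_A(\theta)$ is upper semicontinuous, since limits of best choices from $A_n\to A$ are best choices from $A$. Both maps are uniformly bounded. Hence $\int C_A\,d\mu$ is continuous in $A$, and $\Pi_A$ is upper semicontinuous by Fatou's lemma.

The family of sets $A$ with $C_A\le C_m$ $\mu$-a.e.\ and $C_A(\theta)\le TM_\theta$ for all $\theta$ is nonempty and compact. Maximize $\Pi_A$ over it, and then minimize $\int C_A\,d\mu$ over the maximizers. The resulting menu $m^*$ is feasible and weakly improves on $m$. A feasible Pareto improvement of $m^*$ would give a member of the same family that contradicts one of the two optimizations. So $m^*$ is incentive efficient. If $m$ is the no-insurance menu, the family contains the closure of the range of every feasible menu, and then $\Pi(m^*)=\Pi_T^*$.\qed

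\subsection{Proof of Lemma \ref{le:benchmark}}\label{app:benchmark}

We drop $\theta$ and use induction on $T$, the case $T=0$ being trivial. Let $X(l):=\rho^{T-1}(Y(l,\cdot\,))$, so that $X\in\cY_1$. The induction hypothesis and translation invariance give
\[
\psi^{T-1}\big((S-Y)(l,\cdot\,)\big)\ge l-X(l)+(T-1)\Gamma^*.
\]
By \eqref{eq:first} and monotonicity,
\[
\rho^T(Y)+\psi^T(S-Y)\ge\rho(X)+\psi(\id-X)+(T-1)\Gamma^*=\Gamma\big(X-X(0)\big)+(T-1)\Gamma^*\ge T\Gamma^*.
\]
The case of equality follows from $\rho^T(R^\oplus)=T\rho(R)$ and the same identity for $\psi$.\qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

We first bound the marginal cost of raising a floor.

\begin{lemma}\label{le:key}
Let $\rho$ be a convex monetary functional. Let $Z\in\cY_T$, $R\in\cR$, and $k\in\R$ satisfy $Z\ge k+R^\oplus$. Put $x:=\rho^T(Z)-k-T\rho(R)\ge0$ and $Z^\delta:=\max\{Z,\,k+\delta+R^\oplus\}$. Then
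\[
\limsup_{\delta\downarrow0}\frac{\rho^T(Z^\delta)-\rho^T(Z)}{\delta}\le\exp\Big(-\frac{2x^2}{T\bar L^2}\Big).
\]
\end{lemma}

\begin{proof}
Since $Z^\delta\le Z+\delta$, we may assume that $x>0$. Let $\Phi:=k+R^\oplus$, and let $Z_t$, $Z_t^\delta$, and $\Phi_t$ be the continuation values of Definition \ref{def:monetary}. Then $Z_t\ge\Phi_t$ and $Z_0-\Phi_0=x$. Put
\[
\lambda:=\frac{4x}{T\bar L^2}\qquad\text{and}\qquad A_t:=\delta\exp\Big(\lambda\delta+(T-t)\frac{\lambda^2\bar L^2}{8}\Big),
\]
and take $\delta$ so small that $\lambda A_0\le1$. We show by backward induction that
\begin{equation}\label{eq:induct}
Z_t^\delta\le Z_t+A_t\,e^{-\lambda(Z_t-\Phi_t)} .
\end{equation}
For $t=T$, the difference $Z^\delta-Z$ is at most $\delta$, and it vanishes unless $Z-\Phi\le\delta$. This gives \eqref{eq:induct}.

Suppose that \eqref{eq:induct} holds for some $t\ge1$. Fix $l_1,\dots,l_{t-1}$, and regard $Z_t$, $Z^\delta_t$, and $\Phi_t$ as elements of $\cY_1$. The difference $Z_t-\Phi_t$ is non-negative and has slope in $[-1,1]$. It therefore takes values in $[y_0,y_0+\bar L]$ for some $y_0\ge0$. Let $\ell(y)=\alpha-\gamma y$ be the affine function that agrees with $e^{-\lambda y}$ at the two ends of this interval. Then $0<\gamma\le\lambda$, and $e^{-\lambda y}\le\ell(y)$ on the interval. Hence
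\[
Z_t^\delta\le Z_t+A_t\,\ell(Z_t-\Phi_t)=(1-\gamma A_t)Z_t+\gamma A_t\Phi_t+\alpha A_t .
\]
Since $0\le\gamma A_t\le1$, the right-hand side is a convex combination of $Z_t$ and $\Phi_t$ plus a constant. Applying $\rho$ and using its convexity, we get
\[
Z_{t-1}^\delta\le Z_{t-1}+A_t\,\ell(y),\qquad\text{where }y:=Z_{t-1}-\Phi_{t-1}.
\]
Monotonicity and translation invariance give $y\in[y_0,y_0+\bar L]$. Thus $\ell(y)=\E[e^{-\lambda W}]$ for a random variable $W$ with values in $\{y_0,y_0+\bar L\}$ and mean $y$. By Hoeffding's lemma, $A_t\,\ell(y)\le A_{t-1}e^{-\lambda y}$. This completes the induction.

At $t=0$, \eqref{eq:induct} bounds the difference quotient by $e^{\lambda\delta}\exp(T\lambda^2\bar L^2/8-\lambda x)=e^{\lambda\delta}\exp(-2x^2/(T\bar L^2))$.
\end{proof}

For the rest of the proof, $\eps:=T^{-1/2}\in(0,1)$. Let $\cR_0\subset\cR$ be finite. A \emph{floor scheme for $\cR_0$ with error $r$} consists of a continuous map $(Y,\kappa)\mapsto Y^\kappa$ from $\cY_T\times\R_+^N$ to $\cY_T$, for some $N$, and of a norm $|\cdot|$ on $\R^N$, with the following two properties.

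\begin{enumerate}
\item[(F1)] $Y^0=Y$, and $Y^\kappa\ge Y+(|\kappa|-T\bar L)^+-\eps|\kappa|$ for all $\kappa$.
\smallskip
\item[(F2)] For all $\theta$ and $Y$, if $\kappa$ minimizes $\rho_\theta^T(Y^\kappa)$ over $\R_+^N$, then
\[
Y^\kappa\ge\rho_\theta^T(Y^\kappa)-r+R^\oplus-T\rho_\theta(R)\qquad\text{for all }R\in\cR_0 .
\]
\end{enumerate}

\subsubsection{From a floor scheme to an improved menu}

Let $m$ be IC, and let $A$ be the closure of its range, which is compact. By (F1), any $\kappa$ with $|\kappa|>T\bar L/(1-\eps)$ is worse than $\kappa=0$ for every type. Theorem \ref{th:selection} therefore gives a measurable minimizer $(\widehat Y_\theta,\kappa_\theta)$ of $\rho_\theta^T(Y^\kappa)$ over $A\times\R^N_+$. The contracts $\widetilde Y_\theta:=\widehat Y_\theta^{\,\kappa_\theta}$ form an IC menu $\widetilde m$.

The choice $(Y_\theta,0)$ is available, so $C_{\widetilde m}\le C_m$. By (F1), $\widetilde Y_\theta\ge\widehat Y_\theta-\eps T\bar L$. Since $m$ is IC, $\rho_\theta^T(\widehat Y_\theta)\ge C_m(\theta)$. Hence
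\begin{equation}\label{eq:rent}
0\le u_{\widetilde m}(\theta)-u_m(\theta)\le\eps T\bar L=\bar L\sqrt T .
\end{equation}
For $R\in\cR_0$, (F2) gives $S-\widetilde Y_\theta\le(\id-R)^\oplus+T\rho_\theta(R)+r-\rho^T_\theta(\widetilde Y_\theta)$. Applying $\psi_\theta^T$ and minimizing over $R$, we obtain
\begin{equation}\label{eq:loss}
D_\theta(\widetilde Y_\theta)\le r+T\Big(\min_{R\in\cR_0}\Gamma_\theta(R)-\Gamma_\theta^*\Big).
\end{equation}

\subsubsection{A floor scheme for any finite set}

Let $\cR_0=\{R_1,\dots,R_N\}$ and $|\kappa|:=\max_j|\kappa_j|$. Put $k_j:=\min(Y-R_j^\oplus)$, where the minimum is taken over $[0,\bar L]^T$, and define
\[
Z^\kappa:=\max\Big\{Y,\ \max_{j}\,(k_j+\kappa_j+R_j^\oplus)\Big\},\qquad Y^\kappa:=Z^\kappa-\frac{\eps}{N}\sum_{j=1}^N\kappa_j .
\]
The function $Y-R_j^\oplus$ is $1$-Lipschitz in each variable, so $Y-T\bar L\le k_j+R_j^\oplus\le Y$. This gives (F1).

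Let $\kappa$ be optimal for type $\theta$. Raising $\kappa_j$ by $\delta$ increases the rebate by $\eps\delta/N$, and it replaces $Z^\kappa$ by $\max\{Z^\kappa,\,k_j+\kappa_j+\delta+R_j^\oplus\}$. Optimality and Lemma \ref{le:key} give
\[
\frac{\eps}{N}\le\exp\Big(-\frac{2x_j^2}{T\bar L^2}\Big),\qquad\text{where }x_j:=\rho_\theta^T(Z^\kappa)-k_j-\kappa_j-T\rho_\theta(R_j).
\]
Moreover, $Z^\kappa\ge k_j+\kappa_j+R_j^\oplus=\rho_\theta^T(Z^\kappa)-x_j+R_j^\oplus-T\rho_\theta(R_j)$. Subtracting the rebate from both sides proves (F2) with
\begin{equation}\label{eq:r}
r=\bar L\sqrt{\tfrac T2\log\big(N\sqrt T\big)}.
\end{equation}

In case (b), take $\cR_0=\{0\}$. Then \eqref{eq:rent}, \eqref{eq:loss}, and \eqref{eq:r} prove part (1).

\subsubsection{Case \textup{(a)}}

Divide $[0,\bar L]$ into $n$ layers of width $b:=\bar L/n$, and let $e_i(l):=\min\{(l-(i-1)b)^+,b\}$. Let $\cR_n\subset\cR$ be the set of the $2^n$ functions $\sum_{i\in J}e_i$, for $J\subset\{1,\dots,n\}$.

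Given $R\in\cR$, let $\widehat R$ interpolate linearly the values $b\lfloor R(ib)/b\rfloor$ at the points $ib$. Its increments are $0$ or $b$, so $\widehat R\in\cR_n$. On each layer, $R-\widehat R$ is monotone, with values in $[0,b]$ at both ends. Thus $0\le R-\widehat R\le b$, and
\begin{equation}\label{eq:net}
\min_{R\in\cR_n}\Gamma_\theta(R)\le\Gamma_\theta^*+\bar L/n .
\end{equation}
Take $\cR_0=\cR_n$ with $n=\lceil T^{1/3}\rceil\le2T^{1/3}$. Then
\[
\log\big(2^n\sqrt T\big)\le\Big(2\log2+\frac3{2e}\Big)T^{1/3}\le2T^{1/3}.
\]
So each of the two terms in \eqref{eq:loss} is at most $\bar LT^{2/3}$. This proves part (1) in case (a).

\subsubsection{Case \textup{(c)}}

We take $\cR_0=\cR_n$ with $n=T$, and we use a floor that is additive across layers. For $\kappa=(\kappa_i^0,\kappa_i^1)_{i\le n}\in\R_+^{2n}$, let $|\kappa|:=\sum_i\max\{|\kappa_i^0|,|\kappa_i^1|\}$, and define
\[
\Phi^\kappa:=\max Y-T\bar L+\sum_{i=1}^n\max\{\kappa_i^0,\ \kappa_i^1+e_i^\oplus\},\qquad Z^\kappa:=\max\{Y,\Phi^\kappa\},
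\]
\[
Y^\kappa:=Z^\kappa-\frac\eps2\sum_{i=1}^n(\kappa_i^0+\kappa_i^1).
\]
The function $\Phi^\kappa$ is a maximum of functions of the form $k+R^\oplus$ with $R\in\cR_n$, so it lies in $\cY_T$. Since $\max Y-T\bar L=\min(Y-S)$, we have $\Phi^0\le Y$. Also, $\Phi^\kappa\ge Y-T\bar L+|\kappa|$. This gives (F1).

Fix $\theta$. In case (c), $\rho_\theta^T$ is the expectation $\E$ under a product measure $\bbP$. Let $\kappa$ be optimal. Raising $\kappa_i^0$ by $\delta$ increases the rebate by $\eps\delta/2$. It increases $Z^\kappa$ by at most $\delta$, and only on the event where both $\kappa_i^1+e_i^\oplus<\kappa_i^0+\delta$ and $Z^\kappa<\Phi^\kappa+\delta$. A symmetric statement holds for $\kappa_i^1$. Letting $\delta\downarrow0$, we see that each of the events
\[
\{\kappa_i^1+e_i^\oplus\le\kappa_i^0\},\qquad\{\kappa_i^1+e_i^\oplus\ge\kappa_i^0\},\qquad\{Z^\kappa\le\Phi^\kappa\}
\]
has probability at least $\eps/2$. Put $r_0:=\sqrt{\frac T2\log(2/\eps)}=\frac12\sqrt{T\log(4T)}$, $v_i:=\kappa_i^1+\E[e_i^\oplus]$, and $W_i:=e_i^\oplus-\E[e_i^\oplus]$. Changing one loss changes $e_i^\oplus$ by at most $b$, and it changes $Z^\kappa-\Phi^\kappa$ by at most $\bar L$. The bounded differences inequality, applied to $\pm e_i^\oplus$ and to $Z^\kappa-\Phi^\kappa$, gives
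\[
|v_i-\kappa_i^0|\le b\,r_0\qquad\text{and}\qquad\E[Z^\kappa]\le\E[\Phi^\kappa]+\bar Lr_0 .
\]
The variance of $W_i$ is at most $Tb^2/4$, so $\E[W_i^+]=\frac12\E|W_i|\le b\sqrt T/4$. Therefore, for $J\subset\{1,\dots,n\}$,
\begin{align*}
\max\{\kappa_i^0,v_i+W_i\}&\ge\min\{\kappa_i^0,v_i\}+\one_{\{i\in J\}}W_i\\
&\ge\E\big[\max\{\kappa_i^0,v_i+W_i\}\big]-b\,r_0-\tfrac14b\sqrt T+\one_{\{i\in J\}}W_i .
\end{align*}
Summing over $i$, with $R=\sum_{i\in J}e_i$, we get
\[
Z^\kappa\ge\Phi^\kappa\ge\E[Z^\kappa]-2\bar Lr_0-\tfrac14\bar L\sqrt T+R^\oplus-T\rho_\theta(R).
\]
This is (F2) with $r=\bar L\sqrt{T\log(4T)}+\frac14\bar L\sqrt T$. By \eqref{eq:loss} and \eqref{eq:net}, $D_\theta(\widetilde Y_\theta)\le r+\bar L$, which is at most $\Delta_T$ for $T\ge2$. This proves part (1) in case (c).

\subsubsection{Parts \textup{(2)} and \textup{(3)}}

Let $m$ be feasible, and let $\widetilde m$ be given by part (1). Then $\widetilde m$ is IC, satisfies (P1), and makes no type worse off. By \eqref{eq:account},
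\[
\Pi(\widetilde m)\ge\Pi(m)+D(m)-\Delta_T-\bar L\sqrt T .
\]
If $D(m)>\Delta_T+\bar L\sqrt T$, then $\Pi(\widetilde m)>\Pi(m)\ge0$, so $\widetilde m$ is feasible and $m$ is not incentive efficient. This proves part (2).

For the no-insurance menu, $\Pi(m)=0$ and $D(m)=TG$. The corresponding $\widetilde m$ is obtained by self-selection from the contracts $S^\kappa$, which depend only on $T$, $\bar L$, and the case. Its profit is at least $TG-\Delta_T-\bar L\sqrt T$. If this number is non-negative, $\widetilde m$ is feasible. Otherwise, the lower bound follows from $\Pi_T^*\ge0$. The upper bound follows from \eqref{eq:account}.\qed

\subsection{Proof of Theorem \ref{th:frontier}}\label{app:frontier}

We need a maximal inequality. It concerns the contract that applies, in hindsight, the worst of all the repeated one-period contracts that cost the agent nothing.

\begin{lemma}\label{le:maximal}
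If $\rho$ is a convex monetary functional, then $\rho^T\big(\sup_{R\in\cR}[R^\oplus-T\rho(R)]\big)\le\frac14\bar L\sqrt T$.
\end{lemma}

\begin{proof}
Extend $\rho$ to $C[0,\bar L]$ by $\bar\rho(f):=\inf\{\rho(X):X\in\cY_1,\ X\ge f\}$. This extension is finite, convex, monotone, and translation invariant. It is therefore continuous and has a subgradient at each point. Monotonicity and translation invariance make any subgradient a probability measure. So, for each $X\in\cY_1$, there is a probability measure $Q$ on $[0,\bar L]$ with
\begin{equation}\label{eq:subgrad}
\rho(R)\ge\int R\,dQ-\alpha\quad\text{for all }R\in\cR,\qquad\text{where }\alpha:=\int X\,dQ-\rho(X).
\end{equation}

For a bounded measurable $f:[0,\bar L]\to\R$ and an integer $t\ge0$, define $H_t^f\in\cY_t$ and $\varphi_t:\R\to\R$ by
\[
H_t^f:=\sup_{R\in\cR}\Big\{\sum_{s=1}^t\big(R(l_s)-\rho(R)\big)+\int_0^{\bar L}fR'\,dz\Big\},\qquad\varphi_t(y):=\frac{y+\sqrt{y^2+t/4}}2 .
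\]
We claim that $\rho^t(H_t^f)\le\int_0^{\bar L}\varphi_t(f(z))\,dz$ for all $f$. The lemma is the case $t=T$, $f=0$. For $t=0$, both sides equal $\int f^+dz$.

Let $t\ge1$. Put $X(l):=\rho^{t-1}(H_t^f(l,\cdot\,))$, and take $Q$ as in \eqref{eq:subgrad}. With $\chi_l(z):=\one_{\{z<l\}}-Q((z,\bar L])$, we have $R(l)-\rho(R)\le\alpha+\int\chi_lR'\,dz$ for all $R\in\cR$. Hence $H_t^f(l,\cdot\,)\le\alpha+H_{t-1}^{f+\chi_l}$, and the induction hypothesis gives
\[
X(l)\le\alpha+\int_0^{\bar L}\varphi_{t-1}\big(f(z)+\chi_l(z)\big)\,dz .
\]
Integrate with respect to $Q(dl)$. For each $z$, the variable $\chi_l(z)$ has mean $0$ and variance at most $\frac14$. By concavity of the square root, the mean of $\varphi_{t-1}(f(z)+\chi_l(z))$ is at most $\varphi_t(f(z))$. Thus $\rho^t(H_t^f)=\rho(X)=\int X\,dQ-\alpha\le\int\varphi_t(f)\,dz$.
\end{proof}

\noindent(1) We have $\rho_\theta\le\rho_{\theta'}+d(\theta,\theta')$ on $\cY_1$. By induction, $\rho_\theta^T\le\rho_{\theta'}^T+Td(\theta,\theta')$ on $\cY_T$. For an IC menu, it follows that
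\[
C_m(\theta)\le\rho_\theta^T(Y_{\theta'})\le C_m(\theta')+Td(\theta,\theta').
\]
The second condition in \eqref{eq:W} is (P1). The third follows from (P2), since \eqref{eq:account} can be written as
\begin{equation}\label{eq:account2}
\int C_m\,d\mu=T\int\Gamma^*d\mu+\Pi(m)+D(m).
\end{equation}

\noindent(2) The set $\cW$ is convex and contains $M:\theta\mapsto M_\theta$. Each of its elements is within $G$ of $M$ in $L^1(\mu)$. If $G<\eta_T$, then any incentive-efficient menu will do, by part (1).

Suppose that $G\ge\eta_T$. Let $w':=(1-s)w+sM\in\cW$, where $s\in[0,1]$ is the smallest number with $\int(w'-\Gamma^*)\,d\mu\ge\eta_T$. Then $\int|w'-w|\,d\mu\le\eta_T$. Consider the contracts
\[
Y_\theta:=Tw'(\theta)+\sup_{R\in\cR}\big[R^\oplus-T\rho_\theta(R)\big].
\]
They are uniformly bounded, because $d\le\bar L$. For all $\theta$ and $\theta'$, monotonicity and \eqref{eq:W} give
\[
\rho_\theta^T(Y_{\theta'})\ge Tw'(\theta')+Td(\theta,\theta')\ge Tw'(\theta)\qquad\text{and}\qquad\rho_\theta^T(S)=TM_\theta\ge Tw'(\theta).
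\]
By Lemma \ref{le:maximal}, $\rho_\theta^T(Y_\theta)\le Tw'(\theta)+\frac14\bar L\sqrt T$. Self-selection from the closure of $\{Y_\theta:\theta\in\Theta\}\cup\{S\}$ thus gives an IC menu that satisfies (P1), with cost between $Tw'$ and $Tw'+\frac14\bar L\sqrt T$.

Apply Theorem \ref{th:main}-(1) to this menu. We obtain an IC menu $\widetilde m$ that satisfies (P1), with $|C_{\widetilde m}-Tw'|\le\bar L\sqrt T$ and $D(\widetilde m)\le\Delta_T$. By \eqref{eq:account2}, $\Pi(\widetilde m)\ge T\eta_T-\bar L\sqrt T-\Delta_T=0$, so $\widetilde m$ is feasible. Let $m$ be an incentive-efficient menu that weakly improves on it, as in Proposition \ref{prop:exist}. By \eqref{eq:account2} again,
\[
\int|C_{\widetilde m}-C_m|\,d\mu=\int(C_{\widetilde m}-C_m)\,d\mu\le D(\widetilde m)\le\Delta_T .
\]
The triangle inequality gives $\int|C_m/T-w|\,d\mu\le(\Delta_T+\bar L\sqrt T)/T+\eta_T=2\eta_T$.\qed

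\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

For a contract $Y$, let $I:=S-Y\in\cY_T$. Under Assumption \ref{ass:DU}, the rent that type $\theta$ obtains from $Y$ is $\E_{a_\theta}[I]$, and
\begin{equation}\label{eq:DDU}
D_\theta(Y)=\E_{a_\theta}[Y]-\E_{c_\theta}[Y]=T(M_\theta-K_\theta)-\big(\E_{a_\theta}[I]-\E_{c_\theta}[I]\big).
\end{equation}

\subsubsection{Part \textup{(1)}}

The cost $\E_{a_\theta}[Y^\kappa]$ is convex in $\kappa$, with right derivative $\bbP_{a_\theta}(S\le\kappa)-\eps$. So the lower $\eps$-quantile $\kappa_\theta$ is optimal, and the menu is IC. It satisfies (P1) because $Y^0=S$. Rents are at most $\eps T\bar L=\bar LT^\beta$ because $Y^\kappa\ge S-\eps\kappa$.

Since $\bbP_{a_\theta}(S\le\kappa_\theta)\ge\eps$, Bernstein's inequality gives
\[
(TM_\theta-\kappa_\theta)^+\le\sigma_\theta\sqrt{2T\log(1/\eps)}+\tfrac23\bar L\log(1/\eps).
\]
By \eqref{eq:DDU},
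\[
D_\theta(Y^{\kappa_\theta})\le\E_{a_\theta}\big[(S-\kappa_\theta)^+\big]\le(TM_\theta-\kappa_\theta)^++\tfrac14\bar L\sqrt T .
\]
Integrating over $\theta$ gives the stated bound. Finally, $\sigma_\theta>0$ exactly when $\{0<a_\theta<1\}$ has positive measure. So $\bar\sigma>0$ and Assumption \ref{ass:order}-(2) imply that $G>0$. By \eqref{eq:account}, (P2) holds for large $T$.

\subsubsection{Part \textup{(2)}}

The idea is that small rents force marginal coverage to be nearly zero under the distorted loss distribution. It must then also be nearly zero under all distributions that are statistically close to that one, and this is wasteful.

For $I\in\cY_T$ and a bounded measurable $f:[0,\bar L]\to\R$, define
\[
\Lambda_f^I(l_1,\dots,l_T):=\sum_{t=1}^T\int_0^{\bar L}f(z)\,\frac{\partial}{\partial z}I(l_1,\dots,l_{t-1},z,l_{t+1},\dots,l_T)\,dz .
\]
We write $\Lambda_E^I$ when $f=\one_E$. The map $f\mapsto\Lambda_f^I$ is linear and monotone, and $\Lambda_f^I\le T\int f^+dz$. The function $\Lambda_f^I$ is continuous in $(l_1,\dots,l_T)$, because uniform convergence of $1$-Lipschitz functions implies weak$^*$ convergence of their derivatives. For two survival functions $a$ and $\widehat a$,
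\begin{equation}\label{eq:path}
\E_{\widehat a}[I]-\E_a[I]=\int_0^1\E_{(1-r)a+r\widehat a}\big[\Lambda^I_{\widehat a-a}\big]\,dr .
\end{equation}
To see this, differentiate the polynomial $r\mapsto\E_{(1-r)a+r\widehat a}[I]$ one factor at a time, and use the identity $\E_{\widehat a}[X(L_1)]-\E_a[X(L_1)]=\int(\widehat a-a)X'\,dz$ for $X\in\cY_1$.

Below, $|E|$ denotes the Lebesgue measure of a set $E$.

\begin{lemma}\label{le:tilt}
Fix a type $\theta$ such that $c_\theta<a_\theta$ a.e.\ on $B:=\{z:0<a_\theta(z)<1\}$. Let $\gamma\in(0,1)$, and let $I_T\in\cY_T$ for $T$ in an unbounded set. Suppose that there are measurable sets $E\subset B$, with $|B\setminus E|$ arbitrarily small, each of which satisfies $\E_{a_\theta}[\Lambda_E^{I_T}]=O(T^{1-\gamma})$. Then
\[
\liminf_{T}\frac{D_\theta(S-I_T)}{\sqrt{T\log T}}\ge\sigma_\theta\sqrt{2\gamma}.
\]
\end{lemma}

\begin{proof}
We drop $\theta$, write $I=I_T$, and assume that $\sigma>0$. Let $h(z):=\E_a[(L_1-M)\one_{\{L_1>z\}}]$. Then $0\le h\le\bar L$, $h=0$ a.e.\ outside $B$, and $\int h\,dz=\sigma^2$. For $0\le r\le1/(2\bar L)$, the function $a-rh$ is the survival function of the law with density $1-r(l-M)$ relative to the law given by $a$. Fix $0<\tau<\tau'<\gamma$ and one of the sets $E$. Let
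\[
s:=\frac1\sigma\sqrt{\frac{2\tau\log T}{T}},
\]
which is at most $1/(2\bar L)$ for large $T$.

First, \eqref{eq:path} gives
\begin{equation}\label{eq:far}
\begin{split}
\E_{a-sh}[I]-\E_c[I]&\le T\int(a-sh-c)^+dz=T(M-K)-Ts\int\min\Big\{\frac{a-c}{s},h\Big\}\,dz\\
&=T(M-K)-Ts\big(\sigma^2-o(1)\big).
\end{split}
\end{equation}
The last step uses dominated convergence and the fact that $a>c$ a.e.\ on $B$.

Next, let $0\le r\le s$. The log-likelihood ratio of $\bbP_{a-rh}$ to $\bbP_a$ is $\ell_r=\sum_t\log(1-r(L_t-M))$. By Taylor's formula, its mean under $\bbP_{a-rh}$ is
\[
T\big(\tfrac12r^2\sigma^2+O(r^3)\big)\le\tau\log T+o(1),
\]
and its variance is at most $T(2r\bar L)^2=O(\log T)$. Chebyshev's inequality gives $\bbP_{a-rh}(\ell_r>\tau'\log T)=o(1)$, uniformly in $r\le s$. Since $0\le\Lambda_E^I\le T\bar L$,
\[
\E_{a-rh}[\Lambda_E^I]\le T^{\tau'}\E_a[\Lambda_E^I]+T\bar L\cdot o(1)=o(T),
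\]
uniformly in $r\le s$. Now $\Lambda_h^I\le\bar L(\Lambda_E^I+T|B\setminus E|)$, so \eqref{eq:path} gives
\begin{equation}\label{eq:near}
\E_a[I]-\E_{a-sh}[I]=\int_0^s\E_{a-rh}[\Lambda_h^I]\,dr\le Ts\big(\bar L|B\setminus E|+o(1)\big).
\end{equation}

By \eqref{eq:DDU}, \eqref{eq:far}, and \eqref{eq:near}, we have $D_\theta(S-I)\ge Ts(\sigma^2-\bar L|B\setminus E|-o(1))$. Note that $Ts\sigma^2=\sigma\sqrt{2\tau T\log T}$. It remains to let $|B\setminus E|\to0$ and $\tau\uparrow\gamma$.
\end{proof}

Let $m_T=(Y_{T,\theta})_{\theta\in\Theta}$ be as in part (2), and write $I_{T,\theta}=S-Y_{T,\theta}$ and $u_T=u_{m_T}\ge0$. Fix $\beta'\in(\beta,1)$. Then $T^{-\beta'}\int u_T\,d\mu\to0$. We restrict $T$ to a subsequence along which $D(m_T)/\sqrt{T\log T}$ tends to its lower limit and $\sum_TT^{-\beta'}\int u_T\,d\mu<\infty$.

If $\theta=(\omega,\xi)$ and $\theta'=(\omega,\xi')$ with $\xi'>\xi$, then incentive compatibility, \eqref{eq:path}, and Assumption \ref{ass:order}-(1) give
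\begin{equation}\label{eq:IC}
u_T(\theta')-u_T(\theta)\ge\E_{a_{\theta'}}[I_{T,\theta}]-\E_{a_\theta}[I_{T,\theta}]\ge0 .
\end{equation}
So $\Psi:=\sum_TT^{-\beta'}u_T$ is a sum of functions that are non-decreasing in $\xi$, and it is finite $\mu$-a.e. For each $\omega$, the function $\Psi(\omega,\cdot)$ has a finite derivative at almost every point of the interval on which it is finite. The monotone function $\xi\mapsto M_{(\omega,\xi)}$ is continuous outside a countable set. Write $\theta_n:=(\omega,\xi+1/n)$. By Fubini's theorem, $\mu$-almost every $\theta$ satisfies the conditions of Assumption \ref{ass:order}-(2), as well as
\[
\xi<1,\qquad\Psi^*(\theta):=\limsup_n\,n\big[\Psi(\theta_n)-\Psi(\theta)\big]<\infty,\qquad M_{\theta_n}\to M_\theta .
\]

Fix such a $\theta$, and let $B$ be as in Lemma \ref{le:tilt}. For large integers $j$, let
\[
E_j:=\big\{z\in B:\ a_{\theta_n}(z)-a_\theta(z)\ge1/(jn)\ \text{ for all }n\ge j\big\}.
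\]
These sets increase with $j$, and $|B\setminus E_j|\to0$ by Assumption \ref{ass:order}-(2). For $n\ge j$, \eqref{eq:IC} and \eqref{eq:path} give
\[
T^{\beta'}n\big[\Psi(\theta_n)-\Psi(\theta)\big]\ge n\big[u_T(\theta_n)-u_T(\theta)\big]\ge\frac1j\int_0^1\E_{(1-r)a_\theta+ra_{\theta_n}}\big[\Lambda_{E_j}^{I_{T,\theta}}\big]\,dr .
\]
Since $\int|a_{\theta_n}-a_\theta|\,dz=M_{\theta_n}-M_\theta\to0$, the laws on the right converge weakly to $\bbP_{a_\theta}$ as $n\to\infty$. The function inside the expectation is bounded and continuous. Therefore
\[
\E_{a_\theta}\big[\Lambda_{E_j}^{I_{T,\theta}}\big]\le j\,\Psi^*(\theta)\,T^{\beta'} .
\]
Lemma \ref{le:tilt} thus applies with $\gamma=1-\beta'$, for $\mu$-almost every $\theta$. Since $D_\theta\ge0$, Fatou's lemma gives
\[
\liminf_T\frac{D(m_T)}{\sqrt{T\log T}}\ge\bar\sigma\sqrt{2(1-\beta')}.
\]
Letting $\beta'\downarrow\beta$ proves part (2).

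\subsubsection{Part \textup{(3)}}

Take $\beta=\frac12$ and $\eps=T^{-1/2}$ in part (1). Let $m_T$ be profit-maximizing menus, which exist by Proposition \ref{prop:exist}. For large $T$, \eqref{eq:account} gives
\[
D(m_T)+\int u_{m_T}\,d\mu=TG-\Pi_T^*\le TG-\Pi(m_T^\eps)\le\bar\sigma\sqrt{T\log T}+O(\sqrt T).
\]
In particular, the menus $m_T$ satisfy the hypothesis of part (2) with $\beta=\frac12$. Hence $D(m_T)\ge(\bar\sigma-o(1))\sqrt{T\log T}$. Since rents are non-negative, all the assertions follow.\qed

\end{document}
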